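# Deep Boltzmann Trees for Dense Models: Nuclear Norms Determine the State Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Deep Boltzmann Tree (DBT) makes inference tractable by trading loops for hidden states. The known sufficient number of states is exponential in the treewidth, which means $2^n$ for every fully connected model. We determine how many states are actually needed. Our result covers every Boltzmann machine whose weight spectrum fits into an interval of length $1-\delta$ and whose mean fields are bounded. Split the units recursively, and measure the squared Frobenius distance from the weight matrix to the matrices whose blocks across all splits have nuclear norm at most $W$. Minimized over the splits, this distance bounds the smallest Kullback-Leibler error of any $q$-state latent tree from above and below. The bounds agree up to constant factors in the error and polylogarithmic factors in the relation $W\approx\log q$. No sparsity, rank or randomness assumption is made. As consequences, we characterize the machines that admit quasi-polynomial trees and derive scaling laws for the error from the weight spectrum.

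**Keywords:** Boltzmann Machine · Latent Tree · Nuclear Norm · Generative Model

## 1 Introduction

Boltzmann machines describe rich dependencies with few parameters, but exact inference in them is intractable. Trees of categorical hidden units admit exact likelihoods, marginals and samples at a cost that is polynomial in the number $q$ of hidden states. Such trees serve as surrogates for loopy models [21] and underlie widely used probabilistic circuits [14]. Piatkowski [16] introduced the Deep Boltzmann Tree and proved that it approximates any Markov random field arbitrarily well, once a hidden unit can store a whole clique of the junction tree.

This leaves open which models a tree of affordable size can represent. Boltzmann machines are usually densely connected, so their cliques are huge whatever their weights are. Known lower bounds for tractable models concern exact representation [2, 8], specially constructed targets [11, 13, 15], or the mutual information across a cut [5, 17]. Upper bounds are available through mixture decompositions, which exploit low rank or small Schatten norms of the entire weight matrix [6, 10]. To our knowledge, no matching bounds were known for an arbitrary dense machine.

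The closest precedent comes from information theory. Wyner's common information [22] measures how much a hidden variable must reveal to make two groups of variables independent. For two Gaussian vectors, Sula and Gastpar [18] solved its relaxed version by water-filling on the canonical correlations. We show that a similar rule governs binary units, finitely many states, and a whole tree of freely chosen shape.

Our contributions are the following:

- We determine the best error of $q$-state DBTs for each Boltzmann machine with bounded mean fields in the spectral high-temperature regime of [7]. The answer is an explicit function of the singular values of blocks of the weight matrix.
- We give a randomized construction that attains this error with a tree of logarithmic depth.
- We prove a lower bound for every latent tree and every sub-Gaussian target in terms of the covariance matrix. We then transfer it from covariances to weights, by observing the units through weak noise.

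## 2 Notation and Background

Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm, which is the sum of the singular values. The submatrix of $M$ with rows $A$ and columns $B$ is $M_{AB}$.

A random vector $X$ is *$\sigma^2$-sub-Gaussian* if $\mathbb E e^{\langle a,X-\mathbb EX\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. In this case $\operatorname{Cov}(X)\preceq\sigma^2 \mathrm{Id}$. Moreover, for every finite-valued $U$ and every matrix $M$,

$$\mathbb E\|\mathbb E[X\mid U]-\mathbb EX\|^2\le 2\sigma^2 I(X;U),\tag{1}$$

$$\Pr\big[\|M(X-\mathbb EX)\|^2>4\sigma^2\|M\|_F^2\,t\big]\le\sqrt2\,e^{-t}.\tag{2}$$

Inequality (1) is the Donsker–Varadhan formula, applied to each conditional law with a linear test function. For (2), note that $\|M(X-\mathbb EX)\|^2/\|M\|_F^2$ is a convex combination of squares of unit linear forms $\xi$, each with $\mathbb Ee^{\xi^2/(4\sigma^2)}\le\sqrt2$.

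### 2.1 Boltzmann Machines

A Boltzmann machine on $V=\{1,\dots,n\}$, $n\ge2$, with symmetric weights $J$ and biases $b$ is the law

$$P(x)\propto\exp\big(\tfrac12x^\top Jx+b^\top x\big),\qquad x\in\{-1,1\}^n .$$

**Definition 1 (Regular Machine).** *Let $0<\delta<1$ and $\beta\ge0$. The machine is $(\delta,\beta)$-regular if $0\preceq J\preceq(1-\delta)\mathrm{Id}$ and all entries of $b+J\,\mathbb EX$ lie in $[-\beta,\beta]$.*

The diagonal of $J$ does not affect $P$. The first condition therefore covers all weights whose spectrum fits into an interval of length $1-\delta$. The second excludes units that are frozen by their fields, and holds with $\beta=0$ when $b=0$. Throughout, $C$ and $c$ denote positive constants that depend only on $\delta$ and $\beta$. They may change from line to line.

**Theorem 1 (Spectral Condition [7]).** *If $0\preceq J\preceq(1-\delta)\mathrm{Id}$, then for every $b$ and every function $f$,*

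$$\delta\operatorname{Var}_P(f)\le\sum_i\mathbb E_P(\partial_if)^2,\qquad \partial_if=\tfrac12\big(f|_{x_i=1}-f|_{x_i=-1}\big).$$

In particular, the covariance is at most $\mathrm{Id}/\delta$ for every bias. The Hessian of the log-moment generating function is such a covariance, so these machines are $(1/\delta)$-sub-Gaussian.

### 2.2 Deep Boltzmann Trees

A *$q$-state DBT* is a tree-structured model with nonnegative edge potentials. Each visible unit is a leaf attached to a hidden unit, and each hidden unit has at most $q$ states. We allow every tree, so mixtures of products and hidden Markov models are included. Inserting a copy unit on each edge between hidden units gives the two-layer form of [16], and zero potentials are limits of positive ones. We study

$$\mathcal E_P(q)=\inf\{\mathrm{KL}[P\|Q]: Q\text{ is the visible marginal of a }q\text{-state DBT}\}.$$

This is the excess log-loss that remains with unlimited data, the best structure and the best parameters.

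**Theorem 2 (DBTs are Universal Approximators [16]).** *If $q$ is at least the size of the largest clique table in a chordal completion of the conditional independence structure of $P$, then $\mathcal E_P(q)=0$.*

This bound depends only on which weights are zero. For dense machines, we need a quantity that depends on their values.

## 3 The State Space of Deep Boltzmann Trees

A *hierarchy* splits $V$ recursively into *clusters*, down to singletons. Each *split* $(A,B)$ must satisfy $|A|,|B|\le\frac23|A\cup B|$. The depth is thus at most $L=\lfloor\log_{3/2}n\rfloor$. The blocks $J_{AB}$ and their transposes partition the off-diagonal entries of $J$, as in the theory of hierarchical matrices [9].

**Definition 2 (Nuclear Residual).**

$$\rho_J(W)=\min_{\text{hierarchies}}\ \sum_{\text{splits }(A,B)}\ \min_{\|M\|_*\le W}\|J_{AB}-M\|_F^2 .$$

The inner minimum is explicit. If $J_{AB}$ has singular values $\sigma_k$, it equals $\sum_k\min(\sigma_k,\tau)^2$, where $\tau\ge0$ is the smallest number with $\sum_k(\sigma_k-\tau)_+\le W$.

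**Theorem 3 (Nuclear Norms Determine the State Space).** *There is a constant $C=C(\delta,\beta)$ such that every $(\delta,\beta)$-regular machine satisfies the following.*

*(a) If $W\ge1$, $0<\epsilon<1$ and $\log q\ge CW\log^4(n/\epsilon)$, then*
$$\mathcal E_P(q)\le C\rho_J(W)+\epsilon .$$

*(b) For every $q\ge2$,*
$$\mathcal E_P(q)\ge C^{-1}\rho_J(C\log n\,\log q).$$

We prove (a) in Sec. 3.1 and (b) in Secs. 3.2 and 3.3. Both parts use a second way of measuring blocks. Fix a hierarchy, let $\Pi_A$ be the coordinate projection onto $A$, and put

$$\operatorname{cut}(M)=\max_{\text{clusters }A}\|\Pi_AM-M\Pi_A\|_* .$$

Every split has $\|M_{AB}\|_*\le\operatorname{cut}(M)$, because $M_{AB}$ is a submatrix of the commutator. Conversely, $M_{A,V\setminus A}$ consists of at most $L$ submatrices of split blocks. For symmetric $M$, this gives

$$\operatorname{cut}(M)\le 2L\max_{\text{splits}}\|M_{AB}\|_* .\tag{3}$$

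The next lemma is a standard argument for operator Lipschitz functions [1].

**Lemma 1 (Restoring the Spectrum).** *Let $0\preceq J\preceq(1-\delta)\mathrm{Id}$. For every matrix $M$ there is a symmetric $J'$ with spectrum in $[-\delta/4,\,1-3\delta/4]$ such that $\|J-J'\|_F\le C\|J-M\|_F$ and $\operatorname{cut}(J')\le C\operatorname{cut}(M)$.*

*Proof.* Symmetrizing $M$ increases neither quantity. Choose a smooth, compactly supported $f$ with values in the stated interval and $f(t)=t$ on $[0,1-\delta]$. Put $J'=f(M)$. For symmetric $M,M'$ and any $\Pi$,

$$e^{\mathrm i\xi M}\Pi-\Pi e^{\mathrm i\xi M'}=\mathrm i\xi\int_0^1e^{\mathrm i\xi tM}(M\Pi-\Pi M')e^{\mathrm i\xi(1-t)M'}dt .$$

Integrate this against the Fourier transform of $f$. In both the Frobenius and the nuclear norm, $f(M)\Pi-\Pi f(M')$ is then at most $C$ times as large as $M\Pi-\Pi M'$. Now take $(\Pi,M')=(\mathrm{Id},J)$ and $(\Pi,M')=(\Pi_A,M)$. □

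### 3.1 Constructing the DBT

We first replace the machine by one with small blocks, and then turn that machine into a tree.

**Lemma 2 (Changing the Weights).** *Let $P$ have weights $0\preceq J\preceq(1-\delta)\mathrm{Id}$, and let the symmetric matrix $J'$ have spectrum in $[-\delta/4,1-3\delta/4]$. Some machine $P'$ with weights $J'$ satisfies $\mathrm{KL}[P\|P']\le C\|J-J'\|_F^2$.*

*Proof.* Let $R$ be $J-J'$ with its diagonal set to zero, so that $\|R\|\le2$. Put $m=\mathbb E_PX$ and $F(x)=\frac12(x-m)^\top R(x-m)$. For $t\in[0,1]$, let $P_t\propto Pe^{-tF}$, with mean $m_t$. This is a machine with weights $(1-t)J+tJ'$. After a diagonal shift, Theorem 1 applies to it with $\delta/2$. Since $\partial_iF=(R(x-m))_i$,

$$\operatorname{Var}_{P_t}(F)\le C\big(\|R\|_F^2+\|m_t-m\|^2\big).$$

Also $\|\frac d{dt}m_t\|=\|\operatorname{Cov}_{P_t}(X,F)\|\le C\operatorname{Var}_{P_t}(F)^{1/2}$. Grönwall's inequality gives $\|m_t-m\|\le C\|R\|_F$. Hence

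$$\mathrm{KL}[P\|P_1]=\int_0^1(1-t)\operatorname{Var}_{P_t}(F)\,dt\le C\|R\|_F^2 .\qquad\square$$

Now let $P$ be any $\sigma^2$-sub-Gaussian law on the cube, and put $\bar x=x-\mathbb E_PX$. Let $P'$ be a machine with $\|J'_{AB}\|_*\le W$ for all splits of a hierarchy, where $W>0$. With suitable positive functions $\pi_i$,

$$P'(x)=\prod_i\pi_i(x_i)\prod_{\text{splits }(A,B)}\exp(\bar x_A^\top J'_{AB}\bar x_B).$$

For each split $a=(A,B)$, the singular value decomposition gives vectors $v_{a,i}\in\mathbb R^n$ such that $J'_{ij}=\langle v_{a,i},v_{a,j}\rangle$ for $i\in A$ and $j\in B$. Their squared norms sum to at most $W$ on each side. Choose numbers $p_{a,i}>0$ that sum to one on each side and satisfy $\|v_{a,i}\|^2\le2Wp_{a,i}$.

We say that $a$ is *above* a cluster $S$ if $S\subseteq A$ or $S\subseteq B$. In that case, put

$$u_{a,S}=\sum_{i\in S}\bar x_iv_{a,i},\qquad p_{a,S}=\sum_{i\in S}p_{a,i}.$$

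The factor of the split $a$ in $P'$ is $\exp\langle u_{a,A},u_{a,B}\rangle$.

Let $K_p(z,u)=\exp\big((\langle z,u\rangle-\frac12\|u\|^2)/p\big)$. For a standard Gaussian vector $g$, the variable $K_1(g,w)$ has mean $1$ and second moment $e^{\|w\|^2}$. We use two identities. The first is the Hubbard–Stratonovich transform, in the form known as positive random features [3]:

$$K_1(g,u)\,K_1(g,u')=e^{\langle u,u'\rangle}K_1(g,u+u').\tag{4}$$

It separates the two sides of a split, but creates new interactions within each side. The second identity passes these down the tree. Given $p=p_1+p_2$, put $t=\sqrt{p_1p_2/p}$ and

$$z^1=\frac{p_1}{p}z+tg,\qquad z^2=\frac{p_2}{p}z-tg .\tag{5}$$

For $w=t(u_1/p_1-u_2/p_2)$, expanding the squares gives

$$\|w\|^2+\frac{\|u_1+u_2\|^2}{p}=\frac{\|u_1\|^2}{p_1}+\frac{\|u_2\|^2}{p_2},$$

and therefore

$$K_{p_1}(z^1,u_1)\,K_{p_2}(z^2,u_2)=K_p(z,u_1+u_2)\,K_1(g,w).\tag{6}$$

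A *label* of a cluster $S$ is a family $z=(z_a)$ of vectors, one for each split above $S$. Let $f_S(z,x_S)$ be the product of $\prod_{a\text{ above }S}K_{p_{a,S}}(z_a,u_{a,S})$ and all factors of $P'$ that belong to units or splits inside $S$. The root has the empty label, and $f_V=P'$.

> **Algorithm 1: Growing the Hidden States, Grow$(S,z)$**
>
> **Require:** cluster $S$, label $z$, integer $N$
> 1. If $S$ is a singleton, return $f_S(z,\cdot)$. Otherwise let $a_0=(S_1,S_2)$ be its split.
> 2. For $k=1,\dots,N$, with fresh randomness in every step and every call:
>    - Draw a standard Gaussian $g$ and set $z^1_{a_0}=z^2_{a_0}=g$.
>    - For each $a$ above $S$, draw a standard Gaussian and obtain $z^1_a,z^2_a$ from $z_a$ by (5), with $p_j=p_{a,S_j}$.
>    - Set $F_k=\mathrm{Grow}(S_1,z^1)\cdot\mathrm{Grow}(S_2,z^2)$.
> 3. Return $(F_1+\dots+F_N)/N$.

**Lemma 3 (Small Blocks Give Small Trees).** *For $P,P'$ as above and $0<\epsilon<1$, some DBT has $\mathrm{KL}[P\|Q]\le\mathrm{KL}[P\|P']+\epsilon$ and $\log q=O\big((1+\sigma^2W)L^2\log(n/\epsilon)\big)$.*

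*Proof.* Put $\gamma=(\epsilon/(10n))^2$, $\Lambda=8\sigma^2W\log(3n^2/\gamma)$ and $N=\lceil4e^{4L\Lambda}/\gamma^3\rceil$. Call $x$ *typical* if $\|u_{a,S}\|^2\le\Lambda p_{a,S}$ whenever $a$ is above $S$. There are at most $2n^2$ such pairs. By (2), atypical points have $P$-mass at most $\gamma$.

By (4) and (6), the labels drawn in one round satisfy

$$f_{S_1}(z^1,x_{S_1})\,f_{S_2}(z^2,x_{S_2})=f_S(z,x_S)\,\Xi ,$$

where $\Xi$ is a product of at most $L$ independent factors $K_1(g,w)$. Thus $\mathbb E\Xi=1$ for every $x$. For typical $x$, each factor has $\|w\|^2\le4\Lambda$, so $\mathbb E\Xi^2\le e^{4L\Lambda}$, regardless of $z$.

By induction, $\mathrm{Grow}(S,z)/f_S(z,\cdot)$ has mean one at every $x$, and variance at most $\gamma^3$ at typical $x$. Indeed, each of its $N$ independent summands has second moment at most $e^{4L\Lambda}(1+\gamma^3)^2\le4e^{4L\Lambda}$. Let $\hat f$ be the output at the root. By Chebyshev's inequality, $\hat f(x)<(1-\gamma)P'(x)$ has probability at most $\gamma$ for typical $x$.

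The function $\hat f$ is an unnormalized DBT. Give each non-singleton cluster a hidden unit whose state is the sequence of indices $k$ chosen from the root down to that cluster. Edges between hidden units enforce agreement of these sequences. The state of a leaf's parent determines the leaf's label, and hence its potential. At most $N^L$ states are needed.

Add one further state to each hidden unit, compatible only with the same state at its hidden neighbors. This realizes $Q\propto\hat f+\gamma2^{-n}$. By Jensen's inequality, the logarithm of the normalizing constant has expectation at most $\log(1+\gamma)$. Therefore

$$\mathbb E\,\mathrm{KL}[P\|Q]\le\mathrm{KL}[P\|P']+\log\frac1{1-\gamma}+2\gamma\log\frac{2^n}{\gamma}+\gamma\le\mathrm{KL}[P\|P']+\epsilon .$$

Some outcome attains this bound, with $q=N^L+1$. □

*Proof of Theorem 3(a).* Take a hierarchy and blocks that attain $\rho_J(W)$. Assemble the blocks into a symmetric matrix $M$ with the diagonal of $J$. Then $\|J-M\|_F^2=2\rho_J(W)$, and $\operatorname{cut}(M)\le2LW$ by (3). Lemmas 1 and 2 give a machine $P'$ with $\mathrm{KL}[P\|P']\le C\rho_J(W)$ whose split blocks have nuclear norm at most $CLW$. Apply Lemma 3 with $\sigma^2=1/\delta$. □

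### 3.2 The Covariances a DBT Can Explain

We turn to the lower bound, beginning with a single hidden unit $H$. Conditioning on $H$ may destroy sub-Gaussianity. We repair this by revealing a little more information, in the spirit of the entropy regularity lemma [19].

**Lemma 4 (One Hidden Unit).** *Let $X=(X_A,X_B)$ be finite-valued and $\sigma^2$-sub-Gaussian, and let $H$ take at most $q$ values. Then $\operatorname{Cov}(X_A,X_B)=R+N$ with*

$$\|R\|_F^2\le4\sigma^4I(X_A;X_B\mid H),\qquad\|N\|_*\le3\sigma^2\log q .$$

*Proof.* Center $X$. Consider all finite-valued $U=(H,U')$, where $U'$ is generated from $(H,X_A)$ by a channel. Put

$$\Psi(U)=\mathbb E\|\mathbb E[X_A\mid U]\|^2-4\sigma^2I(X_A;U).$$

By (1), $\Psi(U)\le-2\sigma^2I(X_A;U)$. Fix $\eta>0$, and choose $U$ within $\eta$ of the supremum and with $\Psi(U)\ge\Psi(H)\ge-4\sigma^2\log q$. Then $I(X_A;U)\le2\log q$. Since $U'$ is independent of $X_B$ given $(H,X_A)$,

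$$I(X;U)=I(X_A;U)+I(X_B;H\mid X_A)\le3\log q,$$

$$I(X_A;X_B\mid U)\le I(X_A,U';X_B\mid H)=I(X_A;X_B\mid H).$$

Let $N=\mathbb E\big[\mathbb E[X_A\mid U]\,\mathbb E[X_B\mid U]^\top\big]$. By the triangle inequality and (1),

$$\|N\|_*\le\tfrac12\mathbb E\|\mathbb E[X\mid U]\|^2\le3\sigma^2\log q .$$

The remainder is $R=\mathbb E[vX_B^\top]$, where $v=\mathbb E[X_A\mid U,X_B]-\mathbb E[X_A\mid U]$. The joint law of $(U,X_B)$ and $X_A$ can also be produced by a channel from $(H,X_A)$. Hence $\Psi((U,X_B))\le\Psi(U)+\eta$, which says that

$$\mathbb E\|v\|^2\le4\sigma^2I(X_A;X_B\mid U)+\eta .$$

Finally, $\operatorname{Cov}(X_B)\preceq\sigma^2\mathrm{Id}$ gives $\|R\|_F^2\le\sigma^2\mathbb E\|v\|^2$, row by row. Let $\eta\to0$ and take a convergent subsequence of the matrices $N$. □

The errors at all splits can be charged to a single divergence.

**Theorem 4 (Covariance Bound).** *The tree of a DBT determines a hierarchy with the following property. Let $P$ be $\sigma^2$-sub-Gaussian, and let $Q$ come from any $q$-state DBT on this tree. Then $\operatorname{Cov}_P(X)=R+N$ with symmetric $R,N$ such that*

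$$\|R\|_F^2\le8\sigma^4\,\mathrm{KL}[P\|Q],\qquad\|N_{AB}\|_*\le3\sigma^2\log q\quad\text{for all splits.}$$

*Proof.* A subtree with $m\ge2$ visible units has a hidden unit $H$ whose removal leaves components with at most $m/2$ visible units each. Group these components into two subtrees that share only $H$ and have at most $2m/3$ visible units each. Recursion defines the hierarchy, and assigns a hidden unit $H_{AB}$ to each split.

Assume that the divergence is finite. Let $\nu(x,h)=P(x)Q(h\mid x)$, whose divergence from the joint DBT is $\mathrm{KL}[P\|Q]$. For a subtree $T$, define

$$\Delta(T)=\sum_{\text{edges }e}\operatorname{Ent}(e)-\sum_{\text{units }v}(\deg_Tv-1)\operatorname{Ent}(v)-\operatorname{Ent}(T),$$

where $\operatorname{Ent}$ is joint entropy under $\nu$. By Chow and Liu [4], $\Delta(T)$ is the smallest divergence from the marginal $\nu_T$ to a law that factorizes over $T$. It is thus nonnegative, and at most $\mathrm{KL}[P\|Q]$ for the full tree. If $T_1$ and $T_2$ share only $H$, the formula gives

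$$\Delta(T_1\cup T_2)=\Delta(T_1)+\Delta(T_2)+I_\nu(T_1;T_2\mid H).$$

Telescoping yields $\sum_{\text{splits}}I_\nu(X_A;X_B\mid H_{AB})\le\mathrm{KL}[P\|Q]$. Apply Lemma 4 to each split, assemble the blocks symmetrically, and assign the diagonal to $N$. □

### 3.3 From Covariances to Weights

A covariance sums the contributions of all paths between two units, and these may cancel. To isolate the weights, we condition on a slightly noisy copy of $X$. This preserves the tree structure of a DBT and suppresses indirect paths.

Let $P$ be $(\delta,\beta)$-regular and $0<s\le\frac12$. Obtain $Y$ by flipping each $X_i$ independently with probability $s/(1+s)$. Conditioning on $Y$ adds $\lambda Y$ to the biases, where $e^{-2\lambda}=s$. Put

$$\Gamma_s=\mathbb E\operatorname{Cov}(X\mid Y).$$

Until we fix $s$, all constants are independent of it.

We expand $\Gamma_s$ by stochastic localization [6]. Let $G_t$ be an independent standard Brownian motion in $\mathbb R^n$. Put $Z_t=tJ^{1/2}X+G_t$, and let $\mathcal F_t$ be generated by $Y$ and $(Z_u)_{u\le t}$. Given $\mathcal F_t$, the vector $X$ follows the machine with weights $(1-t)J$ and biases $b+\lambda Y+J^{1/2}Z_t$. Call its covariance $\Sigma_t$. At time one the units are independent, so $\Sigma_1$ is the diagonal matrix $D$ with

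$$D_{ii}=\operatorname{sech}^2(\theta_i+\lambda Y_i),\qquad\theta=b+J^{1/2}Z_1=b+JX+J^{1/2}G_1 .$$

**Lemma 5 (Path Expansion).** *For each $k\ge0$ there is a coupling $(D_0,\dots,D_k)$ of copies of $D$ such that*

$$\Gamma_s=\sum_{k\ge0}S_k,\qquad S_k=\mathbb E[D_0JD_1\cdots JD_k].$$

*Moreover, $S_1=\int_0^1\mathbb E[\bar D_tJ\bar D_t]\,dt$, where $\bar D_t=\mathbb E[D\mid\mathcal F_t]$.*

*Proof.* The localization equation states that the martingale $\mathbb E[X\mid\mathcal F_t]$ has quadratic variation $\Sigma_tJ\Sigma_t\,dt$. By the law of total covariance,

$$\Sigma_t=\mathbb E\Big[D+\int_t^1\Sigma_uJ\Sigma_u\,du\ \Big|\ \mathcal F_t\Big].\tag{7}$$

Define $S_0(t)=\bar D_t$ and

$$S_k(t)=\sum_{i+j=k-1}\int_t^1\mathbb E[S_i(u)JS_j(u)\mid\mathcal F_t]\,du .$$

We claim that $S_k(t)=(1-t)^k\,\mathbb E[D_0JD_1\cdots JD_k\mid\mathcal F_t]$ for a coupling in which each $D_j$ has the conditional law of $D$ given $\mathcal F_t$. For the induction step, choose $i$ uniformly from $\{0,\dots,k-1\}$ and $u\in[t,1]$ with density $k(1-u)^{k-1}/(1-t)^k$. Run the process until time $u$, and draw the two shorter products independently given $\mathcal F_u$.

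It follows that $\|S_k(t)\|\le(1-\delta)^k$. Thus $\sum_kS_k(t)$ converges and solves (7). Bounded solutions of (7) are unique by Grönwall's inequality. Take expectations at $t=0$. □

For a random matrix $F$, let $[F]^2$ be the maximum of $\mathbb E\|Fa\|^2$ and $\mathbb E\|F^\top a\|^2$ over unit vectors $a$. For deterministic $M$ and arbitrarily dependent $F,F'$,

$$\|\mathbb E[FMF']\|_\circ\le[F]\,[F']\,\|M\|_\circ ,\tag{8}$$

where $\|\cdot\|_\circ$ is either the nuclear or the Frobenius norm. For the nuclear norm, apply Cauchy–Schwarz to each rank-one term of the singular value decomposition of $M$. For the Frobenius norm, apply it to $\langle M',\mathbb E[FMF']\rangle=\mathbb E\langle F^\top M',MF'\rangle$.

**Lemma 6 (Long Paths are Small).** *We have $[D]\le Cs$. If $k\ge1$, the matrices $K_j$ are deterministic with $\|K_j\|\le r$, and the $D_j$ are arbitrarily coupled copies of $D$, then*

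$$[D_0K_1D_1\cdots K_kD_k]\le Cs^2r^k .$$

*Proof.* By regularity, $\theta_i$ has bounded mean and is $C$-sub-Gaussian. Hence its exponential moments of any fixed order are bounded. Since $D_{ii}\le4se^{2|\theta_i|}$, we get $\|D_{ii}\|_{L^4}\le Cs$, which proves the first claim.

Next, we show that for every vector $a$,

$$\Big\|\sum_ia_i(D_{ii}-\mathbb ED_{ii})\Big\|_{L^4}\le Cs\|a\|.\tag{9}$$

Given $Z_1$ alone, the $Y_i$ are independent, and $Y_i=y$ has probability $\cosh(\theta_i+\lambda y)/(2\cosh\theta_i\cosh\lambda)$. Thus the $D_{ii}$ are conditionally independent, with means

$$\psi(\theta_i)=\frac2{\cosh2\theta_i+\cosh2\lambda},\qquad|\psi'|\le2\psi\le8s .$$

Expanding the fourth power bounds the $L^4$ norm of $\sum_ia_i(D_{ii}-\psi(\theta_i))$ by $Cs\|a\|$. The remaining sum $\sum_ia_i\psi(\theta_i)$ is an $8s\|a\|$-Lipschitz function of $Z_1$. The density of $Z_1$ is proportional to $e^{-\|z\|^2/2}\prod_i\cosh\big((b+J^{1/2}z)_i\big)$, so its negative logarithm has Hessian at least $\delta\,\mathrm{Id}$. Under such a law, every $1$-Lipschitz function is $(1/\delta)$-sub-Gaussian [12]. This proves (9).

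Now let $\|K\|\le1$ and $\|a\|=1$, and let $D'$ be a copy of $D$. By Cauchy–Schwarz and (9),

$$\mathbb E\|D'KDa\|^2\le Cs^2\sum_i\|(KDa)_i\|_{L^4}^2\le Cs^2\Big(\|K(\mathbb ED)a\|^2+s^2\sum_{i,j}K_{ij}^2a_j^2\Big)\le Cs^4 .$$

Apply this to the last three factors of the product, and likewise to its transpose. Bound all other factors in spectral norm, using $\|D_j\|\le1$. □

Fix a hierarchy and numbers $\omega_1,\omega_2>0$. Consider the seminorm

$$\|M\|_\diamond=\min_R\Big(\frac{\|R\|_F}{\omega_1}+\frac{\operatorname{cut}(M-R)}{\omega_2}\Big).$$

It vanishes on diagonal matrices. Since diagonal matrices commute with every $\Pi_A$, inequality (8) also holds for $\|\cdot\|_\diamond$ when $F$ and $F'$ are diagonal.

**Theorem 5 (Noise Exposes the Weights).** *There is an $s=s(\delta,\beta)$ such that $\|J\|_\diamond\le C\|\Gamma_s\|_\diamond$ for every hierarchy and all $\omega_1,\omega_2>0$.*

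*Proof.* We treat the terms of Lemma 5 in turn. The term $S_0$ is diagonal.

*(I) Paths of length $k\ge2$.* By Lemma 1, we can write $J=R+J'$ with $\|J'\|\le r=1-3\delta/4$ and

$$\|R\|_F/\omega_1+\operatorname{cut}(J')/\omega_2\le C\|J\|_\diamond .$$

Let $S_k'=\mathbb E[D_0J'D_1\cdots J'D_k]$, with the same coupling as in $S_k$. Replacing one factor at a time writes $S_k-S_k'$ as a sum of $k$ terms $\mathbb E[FRF']$. The Leibniz rule writes $\Pi_AS_k'-S_k'\Pi_A$ as a sum of $k$ terms $\mathbb E[F(\Pi_AJ'-J'\Pi_A)F']$. In each term, $F$ and $F'$ together contain $k-1\ge1$ factors $J$ or $J'$. Lemma 6 gives $[F][F']\le Cs^3r^{k-1}$. By (8),

$$\sum_{k\ge2}\|S_k\|_\diamond\le Cs^3\sum_{k\ge2}kr^{k-1}\|J\|_\diamond\le Cs^3\|J\|_\diamond .\tag{10}$$

*(II) Paths of length one.* Let $\varphi_i=b_i+\sum_{j\ne i}J_{ij}X_j$. Define the diagonal matrix $\Phi_t$ by

$$(\Phi_t)_{ii}=4\exp\big(-2X_i\varphi_i-2X_i(J^{1/2}G_t)_i-2tJ_{ii}\big).$$

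Given $(X,Y)$, this is a martingale. Its entries have bounded moments of each fixed order, and $(\Phi_1)_{ii}=4e^{-2X_i\theta_i}$. We claim that

$$[\bar D_t/s-\Phi_t]\le Cs^{1/4}.\tag{11}$$

On the event $Y_i=X_i$, we have $D_{ii}=4w/(1+w)^2$ with $w=se^{-2X_i\theta_i}$. Hence $|D_{ii}/s-(\Phi_1)_{ii}|\le8se^{4|\theta_i|}$ there. The event $Y_i\ne X_i$ has probability at most $s$. By the $L^4$ bounds, it contributes at most $Cs^{1/4}$ in $L^2$. Conditioning on $\mathcal F_t$ gives

$$\big[\bar D_t/s-\mathbb E[\Phi_t\mid\mathcal F_t]\big]\le Cs^{1/4}.$$

Conditional expectation is an orthogonal projection. To finish (11), it therefore suffices to approximate $(\Phi_t)_{ii}$ by some $\mathcal F_t$-measurable variable. Write

$$(\Phi_t)_{ii}=4e^{-2X_i\eta+2(1-t)J_{ii}},\qquad\eta=b_i+(J^{1/2}Z_t)_i+(1-t)(JX)_i .$$

Replace the factor $X_i$ by $Y_i$, and replace $JX$ in the last term of $\eta$ by $J\hat X$, where $\hat X=\frac{1+s}{1-s}Y$. Given $X$, the coordinates of $\hat X-X$ are independent, centered and bounded, with variance $O(s)$. The rows of $J$ have norm at most one. The change $\zeta$ in $\eta$ thus satisfies $\|\zeta\|_{L^4}\le Cs^{1/4}$, and both $\zeta$ and $\eta$ have bounded exponential moments. On $Y_i=X_i$, the replacement changes $(\Phi_t)_{ii}$ by at most $C|\zeta|e^{2|\eta|+2|\zeta|}$. The event $Y_i\ne X_i$ is handled as before. This proves (11).

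Combining (8) and (11), we obtain

$$\Big\|s^{-2}S_1-\int_0^1\mathbb E[\Phi_tJ\Phi_t]\,dt\Big\|_\diamond\le Cs^{1/4}\|J\|_\diamond .\tag{12}$$

*(III) Inverting the leading term.* For $i\ne j$, integrating out $G_t$ gives

$$\mathbb E[(\Phi_t)_{ii}(\Phi_t)_{jj}]=16\,\mathbb E\,e^{-2X_i\varphi_i-2X_j\varphi_j+4tJ_{ij}X_iX_j}=16\,\mathbb E\,e^{-4(1-t)J_{ij}X_iX_j}.$$

The second equality holds because flipping both $x_i$ and $x_j$ multiplies $P(x)$ by $e^{-2x_i\varphi_i-2x_j\varphi_j+4J_{ij}x_ix_j}$ and preserves $x_ix_j$.

The integral in (12), call it $M$, therefore has off-diagonal entries $16w_{ij}J_{ij}$ with $|\log w_{ij}|\le4|J_{ij}|$. Let $K_{ij}=1/w_{ij}-1$ for $i\neq j$, and $K_{ii}=0$. Then $|K_{ij}|\le C|J_{ij}|$, so the rows of $K$ have norm at most $C$. For a vector $\xi$ of independent uniform signs, $16J$ agrees off the diagonal with

$$M+\mathbb E[\operatorname{diag}(K\xi)\,M\operatorname{diag}(\xi)].$$

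By (8), $\|J\|_\diamond\le C\|M\|_\diamond$. Together with (10) and (12), this yields

$$\|J\|_\diamond\le Cs^{-2}\|\Gamma_s\|_\diamond+Cs^{1/4}\|J\|_\diamond .$$

Fix $s$ so small that the last coefficient is at most $\frac12$. □

*Proof of Theorem 3(b).* Let $Q$ come from a $q$-state DBT with $d=\mathrm{KL}[P\|Q]<\infty$. Take $s$ from Theorem 5, and pass both $P$ and $Q$ through the noise channel. For each $y$, the posterior $Q(\cdot\mid y)$ is a $q$-state DBT on the same tree, and $P(\cdot\mid y)$ is $(1/\delta)$-sub-Gaussian. By the chain rule,

$$\mathbb E_{Y\sim P}\,\mathrm{KL}[P(\cdot\mid Y)\|Q(\cdot\mid Y)]\le d .$$

Apply Theorem 4 for each $y$. The hierarchy does not depend on $y$, so we may average the decompositions. With (3), we obtain $\Gamma_s=R+N$, where $\|R\|_F^2\le8d/\delta^2$ and $\operatorname{cut}(N)\le6L\log q/\delta$.

Take $\omega_2=6L\log q/\delta$ and any $\omega_1>\sqrt{8d}/\delta$. Then $\|\Gamma_s\|_\diamond\le2$, and Theorem 5 gives $\|J\|_\diamond\le C$. Hence $J$ is within Frobenius distance $C\omega_1$ of a matrix whose split blocks have nuclear norm at most $C\omega_2$. Letting $\omega_1$ decrease gives $\rho_J(C\log n\log q)\le Cd$. □

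## 4 Examples

Theorem 3 reduces questions about latent trees to questions about matrices. Taking $\epsilon=1/n$ gives an exact criterion.

**Corollary 1 (Quasi-Polynomial Trees).** *A sequence of $(\delta,\beta)$-regular machines on $n\to\infty$ units admits DBTs with $\exp((\log n)^{O(1)})$ states and vanishing error if and only if $\rho_J(W_n)\to0$ for some $W_n=(\log n)^{O(1)}$.*

The criterion can hold for complete graphs with weights of full rank and arbitrary signs.

**Corollary 2 (Long-Range Chains).** *If a regular machine has $|J_{ij}|=O(|i-j|^{-3/2})$ for $i\ne j$, then $\log q=O(\log^5(n/\epsilon))$ suffices for error $\epsilon$.*

*Proof.* Bisect intervals. In each block, the row at distance $k$ from the split has norm $O(1/k)$. The nuclear norm is at most the sum of the row norms, which is $O(\log n)$. □

When the eigenvectors are spread over all units, the spectrum alone decides.

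**Corollary 3 (Spread Eigenvectors).** *Let $J=U\operatorname{diag}(\mu)U^\top$, where $U\in\mathbb R^{n\times r}$ has orthonormal columns. Suppose that every submatrix $U_A$ with at least $n/3$ rows satisfies $U_A^\top U_A\succeq\kappa\,\mathrm{Id}$, where $\kappa>0$. Put $e(W)=\min_{\|\mu'\|_1\le W}\|\mu-\mu'\|^2$. Then*

$$\kappa^2e(W/\kappa)\le\rho_J(W)\le e(W).$$

*Proof.* For the upper bound, use the blocks of $U\operatorname{diag}(\mu')U^\top$. For the lower bound, consider the top split $(A,B)$ and a matrix $M$ with $\|M\|_*\le W$. Multiply $J_{AB}-M$ on the left by the pseudoinverse $U_A^+$ and on the right by $(U_B^+)^\top$. This turns $J_{AB}$ into $\operatorname{diag}(\mu)$ and increases norms by a factor of at most $1/\kappa$. Then keep only the diagonal. □

For large $n$ and $r=\lfloor n/10\rfloor$, an orthonormalized Gaussian matrix satisfies the hypothesis with high probability, for a constant $\kappa$ [20]. Take $b=0$ and the power law $\mu_k=\frac12k^{-\alpha}$. For $\alpha\ge1$ we have $\|\mu\|_1=O(\log n)$, so quasi-polynomially many states give error $1/n$. For $\frac12<\alpha<1$, thresholding at $\mu_k$ gives $W\asymp k^{1-\alpha}$ and $e(W)\asymp k^{1-2\alpha}$. Up to factors polylogarithmic in $n$, this yields the scaling law

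$$\mathcal E_P(q)\approx(\log q)^{-\frac{2\alpha-1}{1-\alpha}},\qquad\log^4n\ll\log q\ll n^{1-\alpha}/\log n .$$

Finally, take the flat spectrum $\mu_k=n^{-1/2}$. By Lemma 2 with $J'=0$, the machine is within divergence $O(1)$ of a product law. The mutual information across *every* bipartition is therefore bounded. Nevertheless, the error stays above a positive constant while $\log q\le c\sqrt n/\log n$, and it drops to $1/n$ at $\log q=O(\sqrt n\log^4n)$. Here treewidth and rank suggest $\log q\approx n$, and mutual information suggests $\log q\approx1$. The nuclear norm gives the correct order $\sqrt n$.

## 5 Conclusion

We determined the price of replacing a regular Boltzmann machine by a tree. Up to polylogarithmic factors, $q$ hidden states carry weights of nuclear norm $\log q$ across each split. Whatever remains costs its squared Frobenius norm in likelihood. No choice of tree, depth or training procedure does better, and logarithmic depth attains the bound.

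The result has limits. We have not removed the polylogarithmic factors, we give no efficient method for finding the best hierarchy, and low temperatures are not covered. For a Deep Boltzmann Machine whose joint weights satisfy the spectral condition, Theorem 4 applies to the visible marginal. The construction of Sec. 3.1 applies to the joint law, and hence to the marginal as well. These two bounds need not match, and a characterization for targets with hidden units remains open.
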